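# RIFFLE: Exact Gradient Inversion of Reshuffled Batches in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The SPEAR attack recovers a batch exactly from the gradient of a fully connected ReLU layer. It needs the batch size $b$ to be below the layer width $m$, and its cost is exponential in $b$, which suggests large aggregated batches as a defense. We ask whether this defense survives the usual practice of reshuffling the data in every epoch. We show that it does not when the $N\ge 3b$ training inputs are linearly independent. The batches of an epoch are disjoint, and this yields linear equations that determine SPEAR's disaggregation matrix. Our passive attack, RIFFLE, *recovers every input and the secret batch schedule exactly, in polynomial time, even for $b\gg m$*. It uses neither the weights nor activation sparsity, and the backpropagated vectors may change adaptively between rounds. If any $r$ of these vectors are linearly independent, $O((b/r)^2+\log N)$ epochs suffice for polynomial-time recovery. The case $r=1$ asks only for nonzero gradients, and we prove that $r=\min(m,b)$ for almost every training run of standard smooth networks. The same algorithm undoes secure aggregation of this layer over secretly reshuffled cohorts of clients.

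## 1 Introduction

**Federated Learning** trains a shared model from updates that clients compute on private data [1]. Secure aggregation [2] restricts the server further, to the sum of the updates of a cohort.

**Exact Gradient Inversion.** Dimitrov et al. [3] showed that an honest-but-curious server can recover a whole batch exactly. Their attack, SPEAR, computes a low-rank factorization of a layer's gradient. It then uses the zeros created by ReLU to search for the change of basis that separates the samples, which they call the *disaggregation matrix*. The search takes exponential time, and for $b>m$ the rows of the gradient no longer span the inputs. They therefore suggest large effective batches as a protection.

**This Work: Exact Reconstruction across Epochs.** A server watches many rounds, and batches are usually drawn by shuffling the data and cutting it into pieces. Even if the shuffle is secret, the server knows that two batches of the same epoch share no sample. Is this enough to invert them?

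We show that it is. Disjointness turns the search for the disaggregation matrix into a linear system. The difficulty is to prove that this system has no unwanted solutions, because its coefficients come from a training run and depend on all earlier batches. Our proof uses only the randomness of the shuffle, so it needs no model of the initialization or of the training dynamics. To our knowledge, this is the first polynomial-time guarantee of exact recovery for a passive server and batches larger than the layer width.

**Main Contributions:**

- RIFFLE, a polynomial-time algorithm that recovers the inputs, or each client's update in each round, without knowing who participated when (Theorem 5.1).
- A variant that needs only $O(b/r+\log N)$ epochs, takes time exponential only in $b/r$, and also covers Poisson sampling (Theorem 5.2). Every attack in our setting needs $b/m$ epochs (Lemma 5.4).
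- End-to-end guarantees for logistic regression and smooth networks, and a proof of stability under rounding (Sec. 6).

## 2 Method Overview

**Setting.** We attack a fully connected first layer of width $m$. Inputs lie in $\mathbb R^n$, and their last coordinate is $1$ to absorb the bias.

The objects being shuffled are $P$ *units*. A unit is a single sample when a client shuffles its own data. It is a whole client when secure aggregation runs over reshuffled cohorts, a participation scheme studied in [4]. Unit $c$ holds the inputs $X_c\in\mathbb R^{n\times n_c}$, and $X=(X_1|\cdots|X_P)\in\mathbb R^{n\times N}$.

A batch consists of $b\le P/3$ units. Each epoch draws a fresh uniform ordering of the units and cuts it into $K=\lfloor P/b\rfloor$ batches, dropping any remainder. In round $t$, with batch $B_t$, the server observes
$$G_t=\sum_{c\in B_t}D_{t,c}X_c^\top,\qquad D_{t,c}\in\mathbb R^{m\times n_c}.$$
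For a gradient step, $D_{t,c}$ is the derivative of the loss with respect to the unit's pre-activations. Clipped gradients and multi-step FedAvg updates have the same form [3]. The server knows where epochs begin, but it does not know the $B_t$.

We make three assumptions.

- **(A1)** $X$ has full column rank.
- **(A2)** The matrix $D_{t,c}$ that unit $c$ would contribute is determined before $B_t$ is drawn. It may be any function of the data, the earlier batches, and auxiliary randomness independent of the schedule.
- **(A3)** For some $1\le r\le b$, in every round, the concatenation of any $r$ of the matrices $D_{t,c}$ has full column rank.

For single samples, (A3) is the full-rank hypothesis of [3] applied to batches of size $r$. Throughout, we condition on the auxiliary randomness and write
$$\kappa=b/r.$$

By *exact recovery* we mean computing, up to one relabeling of the units, all contributions $\mathbb 1[c\in B_t]\,D_{t,c}X_c^\top$ and the input of every single-sample unit. The contributions also reveal the schedule.

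**Joint Low-Rank Decomposition.** The rows of all the $G_t$ together span the data. Hence a single disaggregation matrix $Q$ serves all rounds.

**Reshuffling-Induced Orthogonality.** Any bilinear form that makes different units orthogonal also makes different updates of an epoch orthogonal. We compute all forms with the latter property by solving a linear system.

**Separating the Units.** After enough epochs, the two classes of forms coincide. A second linear system and one eigendecomposition then give a projector for each unit.

## 3 Gradient Inversion via Disjointness and Low-Rankness

This section gives the algebra behind the attack. The proofs for later sections are deferred to the appendix.

### 3.1 Reshuffling-Induced Orthogonality

For $\xi\in\mathbb R^P$, let $D_t(\xi)=(\xi_1D_{t,1}|\cdots|\xi_PD_{t,P})$. Put $D_t=D_t(\mathbf 1_{B_t})$, so that $G_t=D_tX^\top$. This padding with zero columns comes from the FedAvg analysis in [3]. We divide $N\times N$ matrices into blocks according to the units.

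Consider the following equations in $\Lambda\in\mathbb R^{N\times N}$:
$$D_t\Lambda D_{t'}^\top=0\quad\text{for all rounds }t\ne t'\text{ of the same epoch.}\tag{1}$$
Every block-diagonal $\Lambda$ satisfies them, because $B_t\cap B_{t'}=\emptyset$. Let $\mathcal S_E$ be the space of matrices with *zero* diagonal blocks that satisfy (1) in the first $E$ epochs. We call its nonzero members *spurious solutions*. Every solution of (1) is a block-diagonal matrix plus a member of $\mathcal S_E$.

### 3.2 A Common Disaggregation Matrix

Let the rows of $R$ be a basis of the joint row space of the observed updates, and write $G_t=L_tR$. The server can compute
$$\mathcal F=\{A:\ L_tAL_{t'}^\top=0\text{ for all }t\neq t'\text{ of the same epoch}\}.$$

**Theorem 3.1.** *Assume (A1) and $\mathcal S_E=0$. Then there is $Q\in\mathrm{GL}_N(\mathbb R)$ with $X^\top=Q^{-1}R$ and $D_t=L_tQ$ for all $t$. Moreover,*
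$$\mathcal F=\{Q\Lambda Q^\top:\Lambda\text{ block diagonal}\}.$$

*Proof.* Suppose that $D_tv=0$ for all $t$ and that $v_i\ne0$. Take a sample $j$ outside the unit of $i$. Then $ve_j^\top$ solves (1) and is not block diagonal, a contradiction.

So the stacked $D_t$ have rank $N$, and $R$ has the same row space as $X^\top$. This gives $Q$. Comparing $L_tR=D_tQ^{-1}R$ gives $D_t=L_tQ$. Substituting $A=Q\Lambda Q^\top$ turns the equations of $\mathcal F$ into (1). ∎

### 3.3 Breaking Aggregation

Let $I_c$ be the diagonal $0/1$ matrix that selects the samples of unit $c$, and put $\Pi_c=QI_cQ^{-1}$.

**Theorem 3.2.** *Under the hypotheses of Theorem 3.1,*
$$\mathcal Z:=\{M:\ MA=AM^\top\text{ for all }A\in\mathcal F\}=\operatorname{span}\{\Pi_1,\dots,\Pi_P\}.$$
*Further, $L_t\Pi_cR=\mathbb 1[c\in B_t]\,D_{t,c}X_c^\top$, and $\Pi_cR$ has the same row space as $X_c^\top$.*

*Proof.* Write $M=QM'Q^{-1}$. The condition becomes $M'\Lambda-\Lambda M'^\top=0$ for all block-diagonal $\Lambda$.

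For $\Lambda=e_ie_i^\top$ and $j\ne i$, the $(j,i)$ entry of the left side is $M'_{ji}$. For $\Lambda=e_ie_j^\top$ with $i,j$ in the same unit, the $(i,j)$ entry is $M'_{ii}-M'_{jj}$. Hence $M'$ is a combination of the $I_c$, and every such combination satisfies the condition. The other claims follow from $\Pi_cR=QI_cX^\top$. ∎

## 4 Eliminating Spurious Solutions

It remains to show that $\mathcal S_E$ vanishes. Counting equations is not enough. For example, suppose we allowed $P=2b$ single samples, with $m=1$ and all $D_{t,c}=1$. Then the off-diagonal entries $\Lambda_{ij}=u_i+u_j$ with $\sum_iu_i=0$ would solve (1) for every shuffle. We show that for $P\ge3b$, no choice of the $D_{t,c}$ keeps a spurious solution alive for long.

### 4.1 Random Batches versus Chosen Weights

The first step shows that a random batch achieves, on average, a constant fraction of the rank that we could get by choosing the weights $\xi$ ourselves.

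**Lemma 4.1.** *Let $M(\xi)=\sum_{c\in S}\xi_cM_c$ for matrices $M_c$ of equal shape, and let $\rho^*=\max_\xi\operatorname{rank}M(\xi)$.*

*(a) If $B$ is a uniform subset of $S$, then $\mathbb E\operatorname{rank}M(\mathbf 1_B)\ge\rho^*/2$.*

*(b) If $|S|=2b$ and $B$ is a uniform $b$-subset of $S$, then $\mathbb E\operatorname{rank}M(\mathbf 1_B)\ge\rho^*/4$.*

### 4.2 Progress in One Epoch

Put $k=\lfloor P/(3b)\rfloor$ and $h=kr$. Then
$$P/6\le kb\le P/3\qquad\text{and}\qquad P/h\le6\kappa.$$

Order the positions of a matrix column by column. For a space $\mathcal U$ of matrices, let $\operatorname{lead}\mathcal U$ be the set of first nonzero positions of its nonzero members. Gaussian elimination gives three facts.

- **(L1)** $|\operatorname{lead}\mathcal U|=\dim\mathcal U$. So passing to a subspace of codimension $\rho$ removes $\rho$ leading positions.
- **(L2)** If some rows and columns are set to zero in every member, all leading positions outside them remain leading.
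- **(L3)** Every $T\subseteq\operatorname{lead}\mathcal U$ is the set of leading positions of some subspace.

When the rows are indexed by samples and $J$ is a set of units, $\mathcal U_J$ denotes $\mathcal U$ with the rows of all units outside $J$ set to zero. *Poisson sampling* means that each round includes each unit independently with probability $b/P$.

**Lemma 4.2.** *Assume (A2) and (A3). Draw $k$ consecutive batches from a pool $\Omega$ of at least $2kb$ units, either without replacement or by Poisson sampling, and stack their matrices $D_t$ into $Y$. Fix in advance a space $\mathcal U$ of matrices with $N$ rows, a set $J\subseteq\Omega$, and $T\subseteq\operatorname{lead}\mathcal U_J$. Suppose that in each column, the positions of $T$ belong to at most $h$ units. Then*
$$\mathbb E\dim Y\mathcal U\ge|T|/42.$$

We apply this lemma once to each side of (1). Call a set of positions in an $N\times N$ matrix *thin* if its columns belong to at most $h$ units and, within each column, its rows belong to at most $h$ units.

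**Lemma 4.3.** *Assume (A2) and (A3), and let $\gamma=1/16000$. Before an epoch, fix a space $\mathcal S$ of matrices with zero diagonal blocks and a thin set $T\subseteq\operatorname{lead}\mathcal S$. With probability at least $\gamma$, imposing that epoch's equations (1) lowers $\dim\mathcal S$ by at least $\gamma|T|$.*

## 5 Final Algorithm and Complexity Analysis

### 5.1 Final Algorithm

> **Algorithm 1: RIFFLE**
>
> 1. Compute a basis $R$ of the joint row space, and factor $G_t=L_tR$.
> 2. Solve the linear system defining $\mathcal F$.
> 3. Solve the linear system defining $\mathcal Z$, using a basis of $\mathcal F$.
> 4. Draw a standard Gaussian $M\in\mathcal Z$ and compute its spectral projectors $\Pi_c$.
> 5. Output all $L_t\Pi_cR$. If $\Pi_c$ has rank one, also output a nonzero row of $\Pi_cR$, scaled to have last entry $1$.

The algorithm solves two linear systems in at most $N^2$ unknowns and computes one eigendecomposition, so it runs in time $\operatorname{poly}(m,n,E)$.

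For rational data and updates, we can use rational bases and take $M$ to be a random integer combination. All quantities, including the eigenvalues, are then rational, and the bit complexity is polynomial as well.

### 5.2 Analysis

Below, $C$ is a sufficiently large absolute constant and $0<\delta<1/2$.

**Number of Required Epochs.** Our main result bounds how long the server has to watch.

**Theorem 5.1.** *Assume (A1)–(A3). RIFFLE achieves exact recovery with probability at least $1-\delta$ once*
$$E\ge C\big(\kappa^2\log N+\log(1/\delta)\big).$$
*For single-sample units, $E\ge C\big(\kappa^2+\kappa\log N+\log(1/\delta)\big)$ suffices.*

**Trading Time for Epochs.** SPEAR guesses a set of neurons on which some sample is inactive and computes a kernel. We can do the same with a set of rounds from which some unit is absent. This needs fewer epochs, and it also works without disjointness. Under Poisson sampling, an epoch means $K$ consecutive rounds.

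**Theorem 5.2.** *Assume (A1)–(A3), with either reshuffling or Poisson sampling. Exact recovery is possible with probability at least $1-\delta$ in both of the following cases.*

*(a) If the schedule is known, $O\big(\kappa\log(2N/P)+\log(N/\delta)\big)$ epochs and polynomial time suffice.*

*(b) If the schedule is secret and units are single samples, $O\big(\kappa+\log(N/\delta)\big)$ epochs and time $2^{O(\kappa)}\operatorname{poly}(m,n,1/\delta)$ suffice.*

Using Theorem 5.2(b) when $\kappa\le\log N$, and Theorem 5.1 otherwise, gives the following.

**Corollary 5.3.** *Under (A1)–(A3), with secretly reshuffled single samples, all inputs can be recovered exactly in polynomial time from $O\big((b/r)^2+\log N\big)$ epochs, with probability at least $1-1/N$.*

**Lower Bounds.** The next lemma concerns attacks that see only the $G_t$ and must work for arbitrary $D_{t,c}$.

**Lemma 5.4.** *Consider reshuffled single samples. Let the $D_{t,c}$ and the first $n-1\ge1$ coordinates of the inputs have independent standard Gaussian entries, so that (A2) and (A3) hold almost surely with $r=\min(m,b)$. Every attack recovers the inputs with probability zero*

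*(a) if $E<b/m$, or*

*(b) if $b\ge n$, for any finite $E$.*

*In addition, for any choice of the $D_{t,c}$, the condition $\mathcal S_E=0$ requires $E\ge(b/m)^2$.*

Suppose that $r=\Theta(m)$ and $b\ge m\log N$. Then the number of epochs in Theorem 5.2(b) is optimal up to a constant, and the number in Corollary 5.3 is optimal for the system (1).

Our theorems allow batches of up to $n/3$ samples, reached when $N=3b$. By Lemma 5.4(b), this range is also optimal up to a constant. The batch size at which exact recovery ends is thus set by the input dimension rather than the width.

## 6 Guarantees in Concrete Settings

### 6.1 Logistic Regression and Smooth Networks

In logistic regression, $m=1$ and the residual of a sample is never zero. So (A3) holds with $r=1$ for every initialization and every sequence of step sizes. Any dataset satisfying (A1) is therefore recovered in polynomial time from $O(b^2+\log N)$ epochs.

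For networks, write the per-sample loss as $\ell(z,\vartheta;y)$. Here $z\in\mathbb R^m$ is the first pre-activation, $\vartheta$ holds the later parameters, and $y$ is the label.

**Lemma 6.1.** *Suppose that $\ell$ is real analytic in $(z,\vartheta)$. Suppose also that for some $\vartheta$ and every $y$, the vectors $\nabla_z\ell(z,\vartheta;y)$, $z\in\mathbb R^m$, span $\mathbb R^m$. Fix a dataset satisfying (A1). Then for Lebesgue-almost every initialization and step size, SGD satisfies (A3) with $r=\min(m,b)$ under every schedule.*

*The hypotheses hold for fully connected networks of any depth with cross-entropy loss and a non-affine analytic activation, such as tanh, sigmoid, GELU or SiLU.*

For these networks, $O((b/m)^2+\log N)$ epochs suffice. They have no exact activation sparsity for SPEAR to use.

### 6.2 Secure Aggregation

Let the units be clients whose matrices $D_{t,c}$ each have full column rank. This is SPEAR's assumption for one client, and it is (A3) with $r=1$.

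Theorem 5.1 then returns every client's first-layer update in every round, and it links the updates of the same client across rounds. For ReLU networks, SPEAR can be run on each recovered update. Its cost is then exponential only in the size of one client's batch.

### 6.3 Finite Precision

A quantitative form of (A3) makes the attack stable. The sum below runs over the pairs of rounds in (1).

**Theorem 6.2.** *Assume (A1) and (A2). Suppose that always $\|D_{t,c}v\|\ge\alpha\|v\|$ for all $v$, with $\alpha>0$, and $\|D_t\|\le\beta$. If $E\ge C(\beta/\alpha)^4\log(N/\delta)$, then with probability at least $1-\delta$, every $\Lambda$ with zero diagonal blocks satisfies*
$$\sum\|D_t\Lambda D_{t'}^\top\|_F^2\ \ge\ \frac{E\alpha^4}{864}\,\|\Lambda\|_F^2.\tag{2}$$

*Let $\Gamma$ be an upper bound on $N$, $E$, $1/\delta$, $\beta$, $1/\alpha$, $\|X\|$ and $1/\sigma_{\min}(X)$. Suppose the server knows $N$, $P$ and $\sum_cn_c^2$, and sees each $G_t$ with Frobenius error at most $\nu\le\Gamma^{-C}$. Then RIFFLE, implemented with truncated SVDs and eigenvalue clusters, has output error at most $\Gamma^C\nu$ with probability at least $1-2\delta$.*

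## 7 Related Work

**Gradient Inversion Attacks.** Exact recovery of a single input goes back to Phong et al. [5]. Our factorization, the disaggregation matrix, and the guess-and-kernel step in Theorem 5.2 follow SPEAR [3]. SPEAR++ [6] reaches larger batches empirically through dictionary learning, still with $b\le m$. Peeling [7] has been reported to recover most of a batch of 128 passively at width 1000.

Wang et al. [8] prove approximate recovery for random networks much wider than the batch. Diana et al. [9] recover large batches exactly over several rounds, with a server that chooses the parameters. Our server only observes.

**Multi-Round Attacks on Secure Aggregation.** The closest work is that of Lam et al. [10], who also reconstruct a secret schedule. They use participation counts and mixed-integer programming. Their server may freeze the model, and they treat any remaining variation in a client's update as noise, recovering its average. So et al. [11] study leakage from a known schedule when local models change little.

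We allow the updates to change arbitrarily within each client's data span. We recover each update separately, and we prove a polynomial running time.

**Algebraic Source Separation.** Linearization followed by simultaneous diagonalization is an established technique. It appears in tensor methods [12] and in the attack of Coron and Gini [13] on hidden subset sums, a problem that Li et al. [14] connect to gradient inversion. Writing exclusive supports as vanishing products is standard in regular syndrome decoding [15]. The space $\mathcal Z$ is the center of a family of forms, in the sense of Harrison [16]. Lemma 4.1(a) is a direct consequence of the multiplicity Schwartz–Zippel lemma [17].

Our contributions are the observation that reshuffling supplies such equations for unknown, time-varying coefficients, and the proof that these equations suffice even when the coefficients are adaptive.

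## 8 Limitations

Assumption (A1) concerns the whole shuffled pool, so it requires $N\le n$. This fits high-dimensional data with moderately many records, and it excludes large pools of low-dimensional inputs. For ReLU networks, (A3) remains a hypothesis, as in [3], although $r=1$ only asks that no per-sample gradient vanish.

We do not cover convolutional first layers, normalization across units, coordinate-wise adaptive local optimizers, or noise at the scale used for differential privacy. We report no experiments and have not optimized the constants. A system in $N^2$ unknowns is expensive for large $N$.

Two questions remain open for secret schedules with $\kappa\gg\log N$. One is whether polynomial time is possible with about $\kappa$ epochs. The other is whether it is possible at all under Poisson sampling.

## 9 Conclusion

Large batches remove the low-rank structure that SPEAR finds in one gradient. Over several epochs, the disjointness of reshuffled batches takes its place and makes exact inversion a problem of linear algebra. For linearly independent data, aggregation with a secret shuffle only delays exact recovery, by a number of epochs that is at most quadratic in the batch size up to logarithms.

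## References

[1] B. McMahan et al. Communication-efficient learning of deep networks from decentralized data. AISTATS, 2017.

[2] K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.

[3] D. I. Dimitrov, M. Baader, M. N. Müller, M. Vechev. SPEAR: Exact gradient inversion of batches in federated learning. NeurIPS, 2024.

[4] G. Malinovsky, S. Horváth, K. Burlachenko, P. Richtárik. Federated learning with regularized client participation. arXiv, 2023.

[5] L. T. Phong et al. Privacy-preserving deep learning via additively homomorphic encryption. IEEE Trans. Inf. Forensics Secur., 2018.

[6] A. Bakarsky, D. I. Dimitrov, M. Baader, M. Vechev. SPEAR++: Scaling gradient inversion via sparsely-used dictionary learning. arXiv:2510.24200.

[7] S. Shariati, M. Alambardar Meybodi. Cascading gradient inversion via LT-code inspired peeling in federated learning. arXiv:2609.09659.

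[8] Z. Wang, J. D. Lee, Q. Lei. Reconstructing training data from model gradient, provably. AISTATS, 2023.

[9] F. Diana et al. Cutting through privacy: A hyperplane-based data reconstruction attack in federated learning. arXiv:2505.10264.

[10] M. Lam, G.-Y. Wei, D. Brooks, V. J. Reddi, M. Mitzenmacher. Gradient disaggregation: Breaking privacy in federated learning by reconstructing the user participant matrix. ICML, 2021.

[11] J. So, R. E. Ali, B. Güler, J. Jiao, S. Avestimehr. Securing secure aggregation: Mitigating multi-round privacy leakage in federated learning. arXiv:2106.03328.

[12] L. De Lathauwer, J. Castaing, J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. IEEE Trans. Signal Process., 2007.

[13] J.-S. Coron, A. Gini. A polynomial-time algorithm for solving the hidden subset sum problem. CRYPTO, 2020.

[14] Q. Li et al. Perfect gradient inversion in federated learning: A new paradigm from the hidden subset sum problem. arXiv:2409.14260.

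[15] P. Briaud, M. Øygarden. A new algebraic approach to the regular syndrome decoding problem and implications for PCG constructions. EUROCRYPT, 2023.

[16] D. K. Harrison. A Grothendieck ring of higher degree forms. J. Algebra, 1975.

[17] Z. Dvir, S. Kopparty, S. Saraf, M. Sudan. Extensions to the method of multiplicities, with applications to Kakeya sets and mergers. SIAM J. Comput., 2013.

[18] J. A. Tropp. User-friendly tail bounds for matrix martingales. Caltech ACM Report 2011-01.

[19] G. W. Stewart, J.-G. Sun. *Matrix Perturbation Theory*. Academic Press, 1990.

## A Deferred Proofs

We use two elementary facts.

- **(P1)** A random variable in $[0,s]$ with mean at least $2\gamma s$ is at least $\gamma s$ with probability at least $\gamma$.
- **(P2)** Suppose each epoch is "good" with probability bounded below by an absolute constant, given the past. Then $O(g+\log(1/\delta))$ epochs contain $g$ good ones with probability at least $1-\delta$. This follows from domination of a binomial variable and Chernoff's bound.

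### A.1 Proof of Lemma 4.1

The multiplicity Schwartz–Zippel lemma [17] states that, for a nonzero polynomial $f$ in $s$ variables, the orders of vanishing of $f$ at the points of $\{0,1\}^s$ sum to at most $2^{s-1}\deg f$.

Consider a matrix that depends affinely on $\zeta\in\mathbb R^s$ and has maximal rank $\rho$. Let $f$ be a $\rho\times\rho$ minor that is not identically zero, so $\deg f\le\rho$. Suppose the matrix has rank $\rho_0$ at $\zeta_0$. After a constant invertible column operation, at least $\rho-\rho_0$ columns of the submatrix vanish at $\zeta_0$. So $f$ vanishes there to order at least $\rho-\rho_0$. Hence the average rank over $\{0,1\}^s$ is at least $\rho/2$. This proves (a).

For (b), let $\pi$ be a perfect matching of $S$. Let $\mathcal L_\pi$ be the space of vectors $\xi$ whose sums over the pairs of $\pi$ are all equal, and let $\rho_\pi$ be the maximal rank of $M$ on $\mathcal L_\pi$.

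Form $B$ by taking one element of each pair with a fair coin. Then $\mathbf 1_B$ is an affine function of the coins. Over real arguments, this function ranges over the vectors of $\mathcal L_\pi$ with pair sum $1$. Their nonzero multiples are dense in $\mathcal L_\pi$, so $\rho_\pi$ is attained among them. The bound for affine matrices gives
$$\mathbb E[\operatorname{rank}M(\mathbf 1_B)\mid\pi]\ge\rho_\pi/2.$$
If $\pi$ is uniform, then $B$ is a uniform $b$-subset.

Now arrange $S$ in a uniformly random cycle. Its alternate edges form two matchings $\pi$ and $\pi'$, each of which is uniform. The space $\mathcal L_\pi+\mathcal L_{\pi'}$ contains the all-ones vector and $e_c-e_{c'}$ for every edge $cc'$, so it is all of $\mathbb R^S$. Subadditivity of rank gives $\rho^*\le\rho_\pi+\rho_{\pi'}$. Therefore $\mathbb E\rho_\pi\ge\rho^*/2$, and (b) follows. ∎

### A.2 Proof of Lemma 4.2

We first treat sampling without replacement. Number the rounds $1,\dots,k$. Let $\mathcal K_t\subseteq\mathcal U$ be the subspace annihilated by $D_1,\dots,D_t$, and let $\rho_t$ be its codimension. Thus $\rho_k=\dim Y\mathcal U$.

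Before round $t$, the remaining pool $\Omega_t$ has a deterministic size $p_t\ge(k+1)b$. Let $T_t$ consist of the positions of $T$ that are leading in $(\mathcal K_{t-1})_J$ and whose row belongs to a unit of $\Omega_t$. The space $(\mathcal K_{t-1})_J$ has codimension at most $\rho_{t-1}$ in $\mathcal U_J$, so (L1) gives
$$\mathbb E|T_t|\ge\frac{p_t}{p_1}|T|-\mathbb E\rho_{t-1}.\tag{3}$$

*Passing to generic weights.* Condition on the earlier batches. By (A2), this fixes all $D_{t,c}$. Draw $B_t$ by taking a uniform $2b$-subset $S\subseteq\Omega_t$ and then a uniform half of $S$.

We have $\rho_t-\rho_{t-1}=\dim D_t\mathcal K_{t-1}$. By Lemma 4.1(b), its mean given $S$ is at least $\frac14\dim D_t(\xi)\mathcal K_{t-1}$ for any $\xi$ supported on $S$. We take $\xi$ generic among the vectors supported on $S\cap J$.

For each column index $a$, consider the members of $(\mathcal K_{t-1})_J$ whose columns before $a$ vanish, and let $\mathcal H_a$ be the space of their $a$-th columns. Left multiplication preserves zero columns, so by triangularity
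$$\dim D_t(\xi)\mathcal K_{t-1}\ge\sum_a\dim D_t(\xi)\mathcal H_a.$$
A generic $\xi$ maximizes all the summands at once. We may therefore bound each summand using a different $\xi$.

*Bounding one column.* Let $J_a$ be the set of units that $T_t$ meets in column $a$, so $|J_a|\le h$. Choose a uniform subset $J_a'\subseteq J_a\cap S$ of size $\min(r,|J_a\cap S|)$. By (A3), the dimension of $D_t(\mathbf 1_{J_a'})\mathcal H_a$ equals that of $(\mathcal H_a)_{J_a'}$. By (L2), this is at least the number of positions of $T_t$ in column $a$ that belong to units of $J'_a$.

Fix $c\in J_a$. Given $c\in S$, let $Z=|J_a\cap S|-1$. Its mean is at most $2bh/p_t\le2r$, so Jensen's inequality gives
$$\Pr(c\in J_a')=\frac{2b}{p_t}\,\mathbb E\min\Big(1,\frac r{Z+1}\Big)\ge\frac{2b}{p_t}\,\mathbb E\frac r{r+Z}\ge\frac{2b}{3p_t}.$$

*Summing.* Combining these bounds with (3),
$$\mathbb E\rho_t-\mathbb E\rho_{t-1}\ge\frac b{6p_t}\mathbb E|T_t|\ge\frac b{6P}|T|-\frac1{6k}\mathbb E\rho_k.$$
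Summing over $t$ gives $\frac76\mathbb E\rho_k\ge\frac{kb}{6P}|T|\ge|T|/36$, as claimed.

Under Poisson sampling, $\Omega_t=\Omega$. Let $S$ contain each unit of $\Omega$ independently with probability $2b/P$, and let $B_t$ be a uniform subset of $S$. The same calculation applies, with Lemma 4.1(a) in place of (b) and with every $p_t$ replaced by $P$. ∎

### A.3 Proof of Lemma 4.3

Stack the first $k$ matrices $D_t$ of the epoch into $Y$, and the next $k$ into $Y'$. The dimension drops by at least $\rho=\dim Y\mathcal SY'^\top$. Shrinking $\mathcal S$ can only lower $\rho$, so by (L3) we may assume $\operatorname{lead}\mathcal S=T$. Then $\rho\le|T|$. Let $J^*$ be the set of at most $h$ units that contain the columns of $T$.

*Left side.* Let $\Omega'$ be the last $\lceil P/3\rceil$ units of the epoch's ordering, and let $\Omega$ be the rest. Then $|\Omega|\ge2kb$. Given $\Omega'$, the first $k$ batches are drawn without replacement from $\Omega$.

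Let $\mathcal U$ be $\mathcal S$ with the columns outside $J^*\cap\Omega'$ set to zero. By (L2), the positions of $T$ with row in $\Omega$ and column in $\Omega'$ are leading in $\mathcal U_\Omega$. Each position of $T$ joins two different units, so it is of this kind with probability
$$\frac{|\Omega||\Omega'|}{P(P-1)}\ge\frac29.$$
Lemma 4.2 gives $\mathbb E\dim Y\mathcal U\ge\frac{2}{9\cdot42}|T|$.

*Right side.* Now condition only on the first $k$ batches. The remaining pool $\Omega''$ has at least $2kb$ units and always contains $\Omega'$. Put $\mathcal V=(Y\mathcal S)^\top$ and $J=J^*\cap\Omega''$. Then $\dim\mathcal V_J\ge\dim Y\mathcal U$.

Since $|J|\le h$, Lemma 4.2 applies to all of $\operatorname{lead}\mathcal V_J$. Hence
$$\mathbb E\rho=\mathbb E\dim Y'\mathcal V\ge\frac1{42}\,\mathbb E\dim Y\mathcal U\ge\frac{|T|}{7938}\ge2\gamma|T|.$$
Fact (P1) finishes the proof. ∎

### A.4 Proof of Theorem 5.1

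Let $d\le N^2$ be the dimension of the spurious space before an epoch. We first find a large thin subset $T$ of its leading positions.

*General units.* Choose $h$ row units and $h$ column units uniformly and independently, and keep the leading positions between them. This set is thin and has mean size $(h/P)^2d$. So some thin set has $|T|\ge d/(36\kappa^2)$.

*Single samples.* Here $P=N$. Let $\ell_a$ be the number of leading positions in column $a$. Take the $h$ columns with the largest $\ell_a$, and keep $\min(h,\ell_a)$ positions in each.

If all chosen columns have $\ell_a\ge d/(2N)$, then $|T|\ge h\min(h,d/(2N))$. Otherwise every unchosen column has $\ell_a<d/(2N)$, so the chosen columns hold at least $d/2$ positions. Since $\min(h,\ell_a)\ge h\ell_a/N$, we then get $|T|\ge hd/(2N)$. In both cases,
$$|T|\ge\min\Big(\frac{N^2}{36\kappa^2},\ \frac d{12\kappa}\Big).$$

*Counting epochs.* Call an epoch good if it lowers $d$ by at least $\gamma|T|$. By Lemma 4.3, each epoch is good with conditional probability at least $\gamma$.

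For general units, $O(\kappa^2\log N)$ good epochs force $d=0$. For single samples, a good epoch either subtracts at least $\gamma N^2/(36\kappa^2)$ from $d$, or multiplies $d$ by at most $1-\gamma/(12\kappa)$. So $O(\kappa^2+\kappa\log N)$ good epochs suffice. By (P2), $\mathcal S_E=0$ with probability at least $1-\delta$.

Theorems 3.1 and 3.2 now apply. The Gaussian element $M=\sum_c\mu_c\Pi_c$ has distinct coefficients almost surely, so its spectral projectors are the $\Pi_c$. ∎

### A.5 Proof of Theorem 5.2

**(a)** Call the first $k$ rounds of an epoch its *opening*. Fix a unit $c$, and consider the common kernel of the $D_t$ over all openings that miss $c$. It contains the range of $I_c$. Let $\mathcal U$ be its subspace of vectors that vanish on $c$, and let $d=\dim\mathcal U\le N$. We show that $d$ reaches zero.

An opening misses $c$ with probability at least $1-kb/P\ge2/3$. Given this event, it is drawn from the other $P-1\ge2kb$ units. Let $T$ consist of the leading positions of $\mathcal U$ in the $h$ units that hold the most of them. Then
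$$|T|\ge\max\big(hd/P,\ \min(h,d)\big).$$
By (L3), Lemma 4.2 and (P1), each epoch lowers $d$ by at least $\gamma|T|$ with conditional probability at least $2\gamma/3$.

It takes $O(\kappa\log(2N/P))$ such epochs to bring $d$ down to $P$. A further $O(\kappa)$ bring it to $h$, and a further $O(\log N)$ bring it to $0$. By (P2) and a union bound over $c$, after
$$E_1=C\big(\kappa\log(2N/P)+\log(N/\delta)\big)$$
epochs, each of these kernels equals the range of its $I_c$, with probability at least $1-\delta/2$.

The kernels of two different units intersect trivially. So the stacked $D_t$ have rank $N$, and $Q$ exists as in Theorem 3.1. The corresponding kernels of the $L_t$ are the ranges of the $\Pi_c$. These ranges form a direct sum decomposition of $\mathbb R^N$, which determines the $\Pi_c$. Step 5 of Algorithm 1 completes the recovery.

**(b)** Now $N=P$. For each of the $2^{E_1}$ subsets of the first $E_1$ epochs, compute the common kernel of the $L_t$ in their openings. Keep the one-dimensional kernels as candidates. By (a), the candidates include the range of every $\Pi_c$.

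A candidate spanned by $q$ is correct exactly when $v=Q^{-1}q$ has one nonzero entry. We test each candidate on $E_2$ further epochs, using the observable vectors $L_tq=D_tv$.

*Reshuffling.* Accept if $L_tq\ne0$ in at most one round of each epoch. Correct candidates always pass. For an incorrect one, the off-diagonal part of $vv^\top$ is nonzero. Apply Lemma 4.3 to its span, with $|T|=1$. In each epoch, with conditional probability at least $\gamma$, some pair $t\ne t'$ has $(D_tv)(D_{t'}v)^\top\ne0$, and the candidate is rejected.

*Poisson sampling.* Let $p=b/N\le1/3$. Accept if $L_tq\neq0$ in at most a $7p/6$ fraction of the rounds. For a correct candidate, each round is nonzero with probability $p$.

For an incorrect one, take two nonzero entries of $v$, and condition on the past and on the coins of all other samples. Two outcomes of the remaining pair of coins that differ in one coin cannot both give $D_tv=0$. So the nonzero outcomes include $\{01,10\}$ or $\{00,11\}$. They therefore have probability at least $2p(1-p)\ge4p/3$. Since $Kp\ge1/2$, Chernoff's bound makes both errors exponentially unlikely in $E_2$.

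Under either sampler, a candidate is misclassified with probability $e^{-\Omega(E_2)}$. Taking $E_2$ to be a large constant multiple of $E_1$ allows a union bound over all candidates. The running time is $2^{E_1}$ times a polynomial. ∎

### A.6 Proof of Lemma 5.4

**(a)** Reveal the schedule and all $D_t$ to the attacker. Their stack has $EKm<N$ rows, so it has a kernel vector $v$ of norm one. The observations depend on $X$ only through $X(I-vv^\top)$. The first $n-1$ coordinates of $Xv$ are standard Gaussian and independent of this matrix. So each of the finitely many orderings of the attacker's output equals $X$ with probability zero.

**(b)** Given $X$ and the schedule, the rows of the $G_t$ are independent Gaussians with covariance $\sum_{c\in B_t}X_cX_c^\top$. For $b\ge n$, this covariance is almost surely nonsingular. The observations thus have a positive density for almost every $X$. By Bayes' rule, the posterior of $X$ is absolutely continuous with respect to its prior, so no input can be guessed exactly.

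Finally, (1) imposes $K(K-1)m^2$ scalar equations per epoch on $N(N-1)$ off-diagonal unknowns. Since $N\ge Kb$, we have $N(N-1)\ge b^2K(K-1)$. So $\mathcal S_E=0$ forces $E\ge(b/m)^2$. ∎

### A.7 Proof of Lemma 6.1

Fix a finite sequence of batches and a set of $r=\min(m,b)$ samples. After these SGD steps, the Gram determinant of their vectors $D_{t,c}$ is an analytic function of the initialization and the step size $\eta$.

Set $\eta=0$, so that the parameters never move, and take $\vartheta$ from the hypothesis. By (A1), the first layer can give these samples arbitrary pre-activations. Choose them one at a time, so that each new gradient lies outside the span of the previous ones. The determinant is then nonzero, so its zero set has measure zero. There are countably many choices of batches and samples, which proves the first claim.

For a fully connected network with activation $\sigma$, route the signal through one neuron in each later layer and into one logit. This gives
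$$\ell=\phi_y\Big(\sum_j\sigma(z_j)\Big)$$
with $\phi_y$ analytic and nonconstant. If $w$ is orthogonal to all the gradients, then
$$\phi_y'\Big(\sum_j\sigma(z_j)\Big)\sum_jw_j\sigma'(z_j)\equiv0.$$
The first factor is a nonzero analytic function, so the second vanishes identically. Since $\sigma'$ is nonconstant, $w=0$. ∎

### A.8 Proof of Theorem 6.2

**The spectral gap.** For a uniform $b$-subset $B$ of a pool of size $p\ge2b$, and any vectors $v_c$,
$$\mathbb E\Big\|\sum_{c\in B}v_c\Big\|^2=\frac{b(p-b)}{p(p-1)}\sum_c\|v_c\|^2+\frac{b(b-1)}{p(p-1)}\Big\|\sum_cv_c\Big\|^2\ge\frac b{2p}\sum_c\|v_c\|^2.\tag{4}$$

Fix an epoch, condition on its past, and take $\Omega,\Omega'$ as in A.3. Consider rounds $t\le k<t'\le2k$ of the epoch. Apply (4) to round $t'$, whose pool contains $\Omega'$:
$$\mathbb E\|D_t\Lambda D_{t'}^\top\|_F^2\ge\frac{b\alpha^2}{2P}\,\mathbb E\|D_t\Lambda_{\cdot,\Omega'}\|_F^2.$$
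Next condition on $\Omega'$ and apply (4) to round $t$. Each unit of $\Omega$ is still in that round's pool, of size $p$, with probability $p/|\Omega|$. Hence
$$\mathbb E\|D_t\Lambda_{\cdot,\Omega'}\|_F^2\ge\frac{b\alpha^2}{2|\Omega|}\,\mathbb E\|\Lambda_{\Omega,\Omega'}\|_F^2\ge\frac{b\alpha^2}{6P}\|\Lambda\|_F^2.$$

Summing over the $k^2$ pairs, the epoch's contribution to (2) has conditional mean at least $\alpha^4\|\Lambda\|_F^2/432$. It is always at most $\beta^4\|\Lambda\|_F^2$, because the blocks $B_t\times B_{t'}$ are disjoint.

We use the matrix Chernoff bound for adapted sequences [18]. Suppose that adapted positive semidefinite $s\times s$ matrices have norm at most $\tau$, and that their conditional means sum to at least $\mu I$. Then their sum is at least $\mu I/2$, except with probability at most $se^{-\mu/(8\tau)}$. Taking $s\le N^2$, $\tau=\beta^4$ and $\mu=E\alpha^4/432$ proves (2).

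**Stability.** Use orthonormal bases throughout, so that $\|Q\|,\|Q^{-1}\|\le\Gamma$. Steps 1–3 each compute the row space or the kernel of a linear map of norm $\Gamma^{O(1)}$. The dimensions of these spaces are $N$, $\sum_cn_c^2$ and $P$. We check that each map has least nonzero singular value at least $\Gamma^{-O(1)}$.

1. Let $\|v\|=1$, and choose a sample $j$ in a unit that carries at most half of $\|v\|^2$. Applying (2) to $ve_j^\top$ with its diagonal blocks removed gives $\beta^2\sum_t\|D_tv\|^2\ge E\alpha^4/1728$. Together with $\sigma_{\min}(X)\ge1/\Gamma$, this handles the stacked $G_t$.
2. For the map defining $\mathcal F$, the bound is (2) after the substitution $A=Q\Lambda Q^\top$.
3. For the map defining $\mathcal Z$, a residual of norm $\varepsilon$ gives $\|M'\Lambda-\Lambda M'^\top\|_F\le\Gamma^{O(1)}\varepsilon$ for each test matrix $\Lambda$ in the proof of Theorem 3.2. The entries identified there place $M$ within $\Gamma^{O(1)}\varepsilon$ of $\mathcal Z$.

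By Wedin's theorem [19], if a map has least nonzero singular value $g$, a perturbation of norm $\varepsilon\le g/4$ moves its row space and kernel, computed at the original dimensions, by $O(\varepsilon/g)$. Apply this to the three steps in turn. Each computed basis lies within $\Gamma^{O(1)}\nu$ of an orthonormal basis of the exact space.

In step 4, use the same Gaussian coefficients in the exact and computed bases. For the exact $M=\sum_c\mu_c\Pi_c$, each difference $\mu_c-\mu_{c'}$ is Gaussian with standard deviation at least $1/\|\Pi_c\|_F$. So with probability at least $1-\delta$, all these differences are at least $\Gamma^{-O(1)}$ in absolute value, and the computed matrix is within $\Gamma^{O(1)}\nu$ of $M$.

Draw a circle around each $\mu_c$, with radius one third of the smallest gap. The resolvent of $M$ has norm $\Gamma^{O(1)}$ on these circles. The resolvent identity then shows that the projectors of the computed eigenvalue clusters are within $\Gamma^{O(1)}\nu$ of the $\Pi_c$. The same bound follows for the outputs $L_t\Pi_cR$.

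For a single sample $x_c$, we have $\Pi_cR=q_cx_c^\top$, where $q_c$ is a column of $Q$ and $\|q_c\|\ge1/\Gamma$. The vector $q_c$ is also the last column of $\Pi_cR$. So $x_c=(\Pi_cR)^\top q_c/\|q_c\|^2$ is recovered with error $\Gamma^{O(1)}\nu$ as well. ∎
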